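# Definite Inductive Inference of Substitutions on Free Groups: The Optimal Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A definite inference machine makes a single guess, which must be correct. Mukouchi characterized the classes that admit such a machine, but the characterization does not say how long the machine has to wait. We study this question for iterated substitutions in which letters may cancel. The orbit of a word $w$ under an arbitrary endomorphism of a free group of rank $n$ is determined by its first $2n+1$ terms. If $w$ is outside the commutator subgroup, $2n$ terms suffice, and this number is optimal for every $n$. For D0L systems, where nothing cancels, the optimal number lies between $2n-4$ and $2n$. We also obtain linear bounds for nondegenerate substitutions on an arbitrary set of inputs, and for systems with several nondegenerate tables. Without nondegeneracy, neither of these last two problems has any bound, even in rank three.

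## 1. Introduction

A machine that identifies a rule in the limit, in the sense of Gold[6], need never know that it has succeeded. Mukouchi[15] studied machines that must stop with a correct answer. He showed that such a machine exists for positive data exactly when one can compute, for each rule, a *definite finite tell-tale*: a finite set of its examples contained in no other rule of the class. For a concrete class, we then want to know how large these sets have to be.

Suppose that we observe successive stages $w,h(w),h^2(w),\dots$ of a process governed by an unknown substitution $h$ on $n$ letters. When $h$ is a morphism of a free monoid, the process is a D0L system. Culik&Friš[3] proved that equality of two such sequences is decidable, and Ruohonen[17] gave a polynomial-time algorithm for each fixed alphabet. The *$2n$-conjecture* (see Salomaa[18]) asserts that the first $2n$ terms determine the sequence. Karhumäki[10] proved it for $n=2$, and Honkala[8] showed that $2n+1$ terms suffice for marked morphisms. The earlier examples known to us require only about $3n/2$ terms (see [16]).

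In this paper, we let $h$ be any endomorphism of a free group. Cancellation means that the observed words no longer bound the lengths of the images of letters, so infinitely many rules may fit the same observations. The compactness theorem of Albert&Lawrence[1] and Guba[7] yields a finite tell-tale, but no bound in terms of $n$. For automorphisms, the question concerns chains of fixed subgroups, for which Martino and Ventura have obtained linear length bounds (see [20]). For endomorphisms, it concerns equalizers, whose rank may exceed $n$ even for injective maps (Lei&Zhang[11]).

Our results are as follows.

- For arbitrary endomorphisms of a free group of rank $n$, the first $2n+1$ terms determine an orbit. For $w$ outside the commutator subgroup, the optimal number is exactly $2n$ (Theorems 4.1 and 5.1).
- For D0L systems, the upper bound specializes to the $2n$-conjecture. We raise the lower bound to $2n-4$, so the optimal number is $2n-O(1)$ (Theorem 5.2).
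- Every set of words on $n$ letters has a subset of at most $2n$ words whose images determine any nondegenerate substitution on the whole set (Theorem 3.1).
- A system with any number of nondegenerate tables is determined by its derivations of length at most $2n$ (Theorem 4.5).

Section 2 collects definitions and tools. Sections 3 and 4 treat substitutions and iterated substitutions, respectively. Section 5 gives the lower bounds.

## 2. Preliminaries

A *rule* is a nonempty subset of a fixed, effectively enumerable universe. All our classes are indexed families $R_1,R_2,\dots$ with uniformly decidable membership. A class is *definitely inferable from positive data* if some machine, fed any enumeration of any of its rules, stops and outputs an index of that rule.

**Definition 2.1.** (Mukouchi[15]) *A finite set $S\subseteq R_i$ is a definite finite tell-tale of $R_i$ if $S\subseteq R_j$ implies $R_j=R_i$.*

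**Theorem 2.1.** (Mukouchi[15]) *Definite inferability from positive data is equivalent to the existence of an algorithm that, given $i$, lists a definite finite tell-tale of $R_i$ and halts.*

We write $F(A)$ for the free group on a finite alphabet $A$. The symbols $F,F'$ denote finitely generated free groups, and $\operatorname{rk}$ denotes rank. A *substitution* is a homomorphism $F\to F'$. The commutator subgroup $[F,F]$ consists of the words in which every letter has exponent sum zero.

For a group $D$, put $V(D)=(D/[D,D])\otimes\mathbb Q$. If $D$ is free of rank $r$, this vector space has dimension $r$.

**Definition 2.2.** *For a finite set $X\subseteq F$, let $\rho(X)$ be the least rank of a subgroup of $F$ containing $X$. Let $\operatorname{Crit}(X)$ be the set of subgroups of rank $\rho(X)$ containing $X$. We call $X$ independent if $\rho(X)=|X|$.*

For every word $u$ and substitution $h$, we have
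$$\rho(X)\le\rho(X\cup\{u\})\le\rho(X)+1,\qquad \rho(h(X))\le\rho(X)\le\operatorname{rk}F.$$
In particular, subsets of independent sets are independent.

We use two deep theorems. Part (1) of the first was conjectured by Dicks&Ventura[4]. It holds for every finitely generated subgroup that lies in no subgroup of smaller rank, and members of $\operatorname{Crit}(X)$ have this property.

**Theorem 2.2.** (Jaikin-Zapirain[9, Corollaries 1.2 and 1.5]) *Let $X\subseteq F$ be finite and $P\in\operatorname{Crit}(X)$.*

*(1) $\operatorname{rk}(P\cap Q)\le\operatorname{rk}Q$ for every finitely generated subgroup $Q$ of $F$.*

*(2) If $P'\in\operatorname{Crit}(X)$, then $P\cap P'$ and $\langle P,P'\rangle$ belong to $\operatorname{Crit}(X)$.*

**Theorem 2.3.** (Bestvina&Handel[2]) *The fixed subgroup of an automorphism of a free group of rank $r$ has rank at most $r$.*

We also use three classical facts.

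- A surjection between free groups of the same finite rank is an isomorphism [14].
- The lower central series $\gamma_1=F'$, $\gamma_{c+1}=[\gamma_c,F']$ has trivial intersection and torsion-free factors $\gamma_c/\gamma_{c+1}$ [14].
- For finite $X\subseteq F$, only finitely many subgroups $P\supseteq X$ have no proper free factor containing $X$ (Takahasi[19]).

A proper free factor has smaller rank, so the last fact shows that $\operatorname{Crit}(X)$ is finite. By Theorem 2.2(2), it has a least member. We denote this subgroup by $\operatorname{core}(X)$.

The next two lemmas extend the set on which two substitutions are known to agree.

**Lemma 2.4.** *Let $h:F\to F'$ be a substitution, and let $X\subseteq F$ be finite with $\rho(h(X))=\rho(X)$.*

*(1) $h$ maps $\operatorname{core}(X)$ isomorphically onto $\operatorname{core}(h(X))$.*

*(2) $\rho(h(Y))=\rho(Y)$ for every finite $Y\subseteq\operatorname{core}(X)$.*

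*(3) Every substitution $g:F\to F'$ that agrees with $h$ on $X$ agrees with $h$ on $\operatorname{core}(X)$.*

**Proof:** Put $r=\rho(X)$ and $P=\operatorname{core}(X)$. The subgroup $h(P)$ contains $h(X)$ and has rank at most $r$. Hence it belongs to $\operatorname{Crit}(h(X))$, and $h|_P$ is injective.

(1) We have $\operatorname{core}(h(X))\subseteq h(P)$. Its preimage under $h|_P$ has rank $r$ and contains $X$. By minimality, this preimage is $P$.

(2) Take $Q\in\operatorname{Crit}(h(Y))$. By Theorem 2.2(1), $h(P)\cap Q$ has rank at most $\rho(h(Y))$. Its preimage under $h|_P$ has the same rank and contains $Y$. Thus $\rho(Y)\le\rho(h(Y))$, and the reverse inequality always holds.

(3) Since $g(X)=h(X)$, part (1) also applies to $g$. Therefore $(h|_P)^{-1}\circ g|_P$ is an automorphism of $P$ fixing each element of $X$. By Theorem 2.3, its fixed subgroup has rank at most $r$, and so belongs to $\operatorname{Crit}(X)$. By minimality, the fixed subgroup is $P$. ∎

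The second lemma is a standard argument with central series.

**Lemma 2.5.** *If two homomorphisms $g,h:D\to F'$ agree on a set whose image spans $V(D)$, then $g=h$.*

**Proof:** We show by induction that $g$ and $h$ agree modulo $\gamma_c$ for every $c$. The case $c=1$ is trivial. Assuming the case $c$, put
$$\delta(u)=g(u)h(u)^{-1}\gamma_{c+1}\in\gamma_c/\gamma_{c+1}.$$
This factor is central in $F'/\gamma_{c+1}$, so $\delta$ is a homomorphism. Its target is torsion-free abelian, and it vanishes on a set spanning $V(D)$. Hence $\delta$ is trivial, which is the case $c+1$. Since $\bigcap_c\gamma_c=1$, we obtain $g=h$. ∎

## 3. Definite inductive inference of substitutions

In this section, we observe the values of an unknown substitution on a set $L$ of available inputs. The set $L$ need not contain any single letter.

The compactness theorem [1, 7] says that agreement on $L$ can be tested on a finite subset. For a free monoid on two letters, Ehrenfeucht, Karhumäki&Rozenberg[5] showed that three words suffice. We obtain a linear bound for every alphabet under the following condition on the target.

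**Definition 3.1.** *A substitution $h:F(A)\to F'$ is nondegenerate if $\rho(h(A))=|A|$.*

For example, $h$ is nondegenerate if its matrix of exponent sums has rank $|A|$. Since $\operatorname{core}(A)=F(A)$, Lemma 2.4(2) shows that a nondegenerate substitution preserves $\rho$ on all finite sets.

**Theorem 3.1.** *Let $|A|=n$. Every nonempty set $L\subseteq F(A)$ has a subset $T$ with $|T|\le2n$ and the following property. If $g,h:F(A)\to F'$ agree on $T$ and $h$ is nondegenerate, then they agree on $L$.*

**Proof:** Choose a maximal independent subset $X$ of $L$, and put $r=|X|\le n$. For each $u\in L$, maximality gives $\rho(X\cup\{u\})=r$. Hence
$$C_u=\operatorname{core}(X\cup\{u\})\in\operatorname{Crit}(X).$$
Let $D$ be generated by all the $C_u$. Since $\operatorname{Crit}(X)$ is finite, Theorem 2.2(2) gives $\operatorname{rk}D=r$.

The images of the $C_u$ span the $r$-dimensional space $V(D)$. We can therefore choose $u_1,\dots,u_s\in L$, with $s\le r$, so that the images of $C_{u_1},\dots,C_{u_s}$ span it. Put $T=X\cup\{u_1,\dots,u_s\}$.

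If $g$ and $h$ agree on $T$, they agree on every $C_{u_i}$ by Lemma 2.4(3). By Lemma 2.5, they agree on $D$, which contains $L$. ∎

For recursive $L$, consider the class of all rules $\{(u,h(u))\mid u\in L\}$. Theorem 3.1 gives every nondegenerate target a definite finite tell-tale of at most $2n$ examples, and the same inputs serve for all these targets.

**Example 3.1.** The bound cannot be lowered below $2n-2$. Let $A=\{a,b_1,\dots,b_{n-1}\}$ with $n\ge 2$, and put
$$L=\{b_jab_j^{-1},\ b_j^{-1}ab_j\mid 1\le j<n\}.$$
The automorphism $b_j\mapsto b_ja$, fixing the other letters, moves only $b_j^{-1}ab_j$ among these words. Similarly, $b_j\mapsto ab_j$ moves only $b_jab_j^{-1}$. Thus a definite finite tell-tale of the identity needs every input in $L$.

**Example 3.2.** Without nondegeneracy, there is no bound for $n=3$. On $F(\{a,b,x\})$, let $e_i$ fix $a,b$ and send $x$ to $a^i$. For a set of integers $I=\{i_1<\dots<i_t\}$, put
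$$u_I=[\cdots[[b,xa^{-i_1}],xa^{-i_2}],\dots,xa^{-i_t}].$$
Then $e_i(u_I)=1$ exactly when $i\in I$. The 'if' part is clear. For the converse, if $v\notin\langle a\rangle$ and $s\ne0$, then $[v,a^s]$ is a nontrivial commutator, and so is again outside $\langle a\rangle$.

Take $L=\{u_{I\setminus\{i\}}\mid i\in I\}$. On $L$, the substitution $e_i$ differs from the trivial substitution only at $u_{I\setminus\{i\}}$. Hence all $|I|$ inputs are needed.

## 4. Definite inductive inference of iterated substitutions

We now observe a substitution along its own orbit. In contrast to Example 3.2, no condition on the substitution is needed.

**Theorem 4.1.** *Let $g,h$ be endomorphisms of $F$, let $w\in F$, and let $n\ge1$. Suppose that $w,h(w),\dots,h^n(w)$ lie in a subgroup of rank at most $n$, as is always the case when $\operatorname{rk}F=n$. Put*
$$N(n,w)=\begin{cases}2n,&w\notin[F,F],\\ 2n+1,&w\in[F,F].\end{cases}$$
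*If $g^i(w)=h^i(w)$ for $0\le i<N(n,w)$, then $g^i(w)=h^i(w)$ for all $i\ge0$.*

We first prove a lemma for several endomorphisms $h_1,\dots,h_m$. For a string $\alpha=j_1\cdots j_s$ of indices, write $h_\alpha=h_{j_1}\circ\cdots\circ h_{j_s}$. The empty string gives the identity.

**Lemma 4.2.** *Let $g_1,\dots,g_m,h_1,\dots,h_m$ be endomorphisms of $F$. Let $X\subseteq F$ be finite, and put $X^+=X\cup h_1(X)\cup\dots\cup h_m(X)$. Suppose that, for some $r\ge1$,*
$$\rho(X^+)=r\quad\text{and}\quad\rho(h_\alpha(X))=r\ \text{ for every }\alpha.$$
*Put $\ell=r-2$ if $r\ge2$ and $X\not\subseteq[F,F]$, and put $\ell=r-1$ otherwise. If each $g_j$ agrees with $h_j$ on $h_\alpha(X^+)$ for all $|\alpha|\le\ell$, then it does so for all $\alpha$.*

**Proof:** Let $C=\operatorname{core}(X^+)$. For every $\alpha$,
$$r=\rho(h_\alpha(X))\le\rho(h_\alpha(X^+))\le\rho(X^+)=r.$$
By Lemma 2.4(1), $h_\alpha(C)=\operatorname{core}(h_\alpha(X^+))$, and this subgroup has rank $r$. Put
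$$D_s=\langle h_\alpha(C)\mid|\alpha|\le s\rangle.$$

(i) *Every $D_s$ has rank $r$.* Start with $C$ and adjoin the subgroups one at a time, in order of the lengths of their strings. When $h_{\alpha j}(C)$ is to be adjoined, the group $P$ built so far has rank $r$ by induction and contains $h_\alpha(C)$.

Since $C$ contains both $h_j(X)$ and $X$, both $P$ and $h_{\alpha j}(C)$ contain $h_{\alpha j}(X)$. They therefore belong to $\operatorname{Crit}(h_{\alpha j}(X))$. By Theorem 2.2(2), they generate a subgroup of rank $r$.

The increasing sequence $D_s$ thus lies in the finite set $\operatorname{Crit}(X)$. Its final value $D$ has rank $r$, contains every $h_\alpha(C)$, and satisfies $h_j(D)\subseteq D$ for all $j$.

(ii) *The image of $D_\ell$ spans $V(D)$.* Let $H_j$ be the linear map induced by $h_j$ on $V(D)$, and let $U_s$ be the span of the image of $D_s$. Then
$$U_{s+1}=U_s+\sum_jH_jU_s.$$
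If $U_{s+1}=U_s$, all later spaces are equal to $U_s$, so $U_s=V(D)$. It follows that $U_0\ne0$ and
$$\dim U_s\ge\min\{r,\ \dim U_0+s\}.$$
In particular, $U_{r-1}=V(D)$.

Suppose now that $r\ge2$ and $x\in X\setminus[F,F]$. The image of $x$ in $V(D)$ is nonzero, because its image in $V(F)$ is nonzero. If $U_0$ were one-dimensional, this image would span it. As $h_j(x)\in C$ for every $j$, we would have $U_1=U_0$, contrary to $r\ge2$. Hence $\dim U_0\ge2$ and $U_{r-2}=V(D)$.

(iii) *Each $g_j$ agrees with $h_j$ on $D$.* Let $|\alpha|\le\ell$. Both $h_\alpha(X^+)$ and its image under $h_j$ have $\rho$-value $r$. By Lemma 2.4(3), $g_j$ and $h_j$ agree on $h_\alpha(C)$. Thus they agree on $D_\ell$. By (ii) and Lemma 2.5, they agree on $D$. ∎

**Proof of Theorem 4.1:** Write $w_i=h^i(w)$ and $N=N(n,w)$. The hypothesis gives
$$g(w_i)=h(w_i)\qquad(0\le i\le N-2).\tag{$*$}$$
It suffices to prove this equality for every $i$.

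(i) *Choice of $X$.* Let $r_k$ be the greatest $s\ge0$ such that $\rho(\{w_k,\dots,w_{k+s-1}\})=s$. This equality then holds for all smaller $s$ as well, so the assumption on $n$ gives $r_0\le n$. Since $h$ cannot increase $\rho$, we have $r_{k+1}\le r_k$.

Take the least $k$ with $r_{k+1}=r_k$, and put $r=r_k$. Then $k+r\le n$. The indices $i<k$ are covered by $(*)$. If $r=0$, then $w_i=1$ for all $i\ge k$, and we are done. Otherwise put
$$X=\{w_k,\dots,w_{k+r-1}\},\qquad X^+=X\cup h(X)=\{w_k,\dots,w_{k+r}\}.$$
By the choice of $k$ and $r$, we have $\rho(X)=\rho(h(X))=\rho(X^+)=r$.

(ii) *$\rho(h^s(X))=r$ for every $s$.* Suppose that this holds for $s$ and $s+1$. Then
$$\rho(h^s(X^+))=\rho(h^{s+1}(X^+))=r.$$
Apply Lemma 2.4(2) to the set $h^s(X^+)$ and its subset $h^{s+1}(X)$. It gives $\rho(h^{s+2}(X))=r$, which completes the induction.

(iii) *Counting the terms.* By Lemma 4.2 with $m=1$, it remains to check $g(w_i)=h(w_i)$ for $i\le k+r+\ell$.

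If $r<n$ or $N=2n+1$, then $k+r+\ell\le n+r-1\le N-2$, so $(*)$ applies.

Otherwise $r=n$, $k=0$, and $w\in X\setminus[F,F]$. For $n\ge2$, we have $\ell=n-2$, so $k+r+\ell=N-2$ and $(*)$ applies again. For $n=1$, we need agreement on $w_0$ and $w_1$. These lie in a cyclic group, and $w_0\ne1$. Agreement on $w_0$ therefore implies agreement on $w_1$ by Lemma 2.5. ∎

Fix an infinite supply of letters. For a nonempty finite alphabet $A$, an endomorphism $h$ of $F(A)$ and $w\in F(A)$, put
$$R(h,w)=\{(i,h^i(w))\mid i\ge0\}.$$
These rules, over all alphabets, form an indexed family $\mathcal O$.

**Corollary 4.3.** *The first $N(|A|,w)$ examples of $R(h,w)$ form a definite finite tell-tale in $\mathcal O$. A single machine, which is not told $A$, infers $\mathcal O$ definitely and needs no further data once these examples have appeared.*

**Proof:** To compare two rules, extend both endomorphisms to the union of their alphabets, fixing the additional letters. The target orbit stays in $F(A)$, so Theorem 4.1 gives the first assertion. For the second, use the following procedure.

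```
procedure DIM;
begin
    read data until (0, w_0) has appeared;
    for n := 1 to ∞ do begin
        read data until (i, w_i) has appeared for all i < N(n, w_0);
        if w_0, ..., w_n together use at most n letters then
            find the least index whose rule contains these N(n, w_0) pairs,
            output it and stop
    end
end.
```

The test succeeds at the latest when $n=|A|$, and the search terminates because the target qualifies. When the test succeeds, $w_0,\dots,w_n$ lie in a subgroup of rank at most $n$. The output is then correct by Theorem 4.1. ∎

**Corollary 4.4.** *Given an alphabet $A$, endomorphisms $g,h$ of $F(A)$ and $w\in F(A)$, one can decide in polynomial time whether $R(g,w)=R(h,w)$.*

**Proof:** For $i\le2|A|$, we can construct a straight-line program of polynomial size for $g^i(w)h^i(w)^{-1}$. Embed $F(A)$ in $F(\{a,b\})$ by sending its $j$-th letter to $a^jba^{-j}$. Lohrey[13] showed that triviality of a word given by a straight-line program in a fixed free group is decidable in polynomial time. Now apply Theorem 4.1. ∎

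Next, we allow a choice among several substitutions, called *tables*, at each step.

**Theorem 4.5.** *Let $g_1,\dots,g_m,h_1,\dots,h_m$ be endomorphisms of a free group of rank $n$, with every $h_j$ nondegenerate. If $g_\alpha(w)=h_\alpha(w)$ for all $|\alpha|\le2n$, then this equality holds for all $\alpha$.*

**Proof:** We may assume $w\ne1$. Start with $X=\{w\}$. As long as possible, add a new element $h_j(x)$, with $x\in X$, that keeps $X$ independent. At the end, $r=|X|\le n$, and each element of $X$ has the form $h_\beta(w)$ with $|\beta|\le r-1$.

For every $y\in X^+$, we have $\operatorname{core}(X\cup\{y\})\in\operatorname{Crit}(X)$. Theorem 2.2(2) therefore gives $\rho(X^+)=r$. Nondegeneracy gives $\rho(h_\alpha(X))=r$ for all $\alpha$.

For $|\alpha|\le r-1$, every element of $h_\alpha(X^+)$ has the form $h_\beta(w)$ with $|\beta|\le2n-1$. On such an element,
$$g_j(h_\beta(w))=g_{j\beta}(w)=h_j(h_\beta(w)).$$
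By Lemma 4.2, each $g_j$ agrees with $h_j$ on every $h_\alpha(w)$. Induction on $|\alpha|$ finishes the proof. ∎

**Example 4.1.** With two unrestricted tables, there is no bound in rank three. In the notation of Example 3.2, let $g_1=h_1$ fix $a,b$ and send $x$ to $xa$. Let $h_2=e_0$, let $g_2$ be trivial, and take $w=u_{\{0,\dots,M-1\}}$.

Since $h_2h_1^i=e_i$, the first use of table 2 in any derivation of length at most $M$ produces $1$ in both systems. Thus all these derivations agree. However, $h_2h_1^M(w)\ne1=g_2g_1^M(w)$.

## 5. Lower bounds for definite inductive inference

Suppose that the stages of an orbit are presented in their natural order. If two distinct rules share their first $t$ terms, a definite inference machine must read at least $t+1$ terms of either. We first show that $2n$ is attained.

**Theorem 5.1.** *For every $n\ge1$, there are automorphisms $g,h$ of a free group of rank $n$ and a letter $a$ whose two orbits agree in the first $2n-1$ terms and differ in the next.*

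**Proof:** For $n=1$, take the identity and inversion. For $n\ge2$, put $m=n-1$ and use the letters $a,b_1,\dots,b_m$. Define
$$h(a)=b_1ab_1^{-1},\qquad h(b_i)=b_{i+1}b_1^{-1}\ \ (1\le i<m),\qquad h(b_m)=b_1.$$
This map is surjective, and hence an automorphism. Let $\tau$ send $b_m$ to $b_ma$ and fix the other letters, and put $g=h\circ\tau$. Then $g(u)=h(u)$ exactly when $\tau(u)=u$.

Define $q_0=1$ and $q_{i+1}=h(q_i)b_1$. By induction, $h^i(a)=q_iaq_i^{-1}$. Writing $b_0=1$, we have $q_i=b_i$ for $0\le i\le m$, and $q_{m+1}=b_1^2=q_1q_0^{-1}q_1$. The map $q\mapsto h(q)b_1$ preserves the operation $(x,y,z)\mapsto xy^{-1}z$. Consequently,
$$q_{m+1+i}=b_{i+1}b_i^{-1}b_{i+1}\qquad(0\le i<m).$$

For $i<2m$, the word $q_i$ either equals $b_m$ or does not involve $b_m$. In both cases, $\tau$ fixes $q_iaq_i^{-1}$. On the other hand,
$$q_{2m}^{-1}\tau(q_{2m})=b_m^{-1}b_{m-1}\,a\,b_{m-1}^{-1}b_m\,a$$
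does not belong to $\langle a\rangle$, the centralizer of $a$. So $\tau$ moves $h^{2m}(a)$. The orbits therefore agree through index $2m=2n-2$ and differ at index $2n-1$. ∎

This construction uses inverse letters. The next one shows that forbidding them saves at most four observations.

**Theorem 5.2.** *For every $n\ge5$, there are two nonerasing D0L systems on $n$ letters whose sequences agree in the first $2n-5$ terms and differ in the next.*

**Proof:** Put $k=n-3$ and use the letters $a,c,b_0,\dots,b_k$. On $\{a,c\}^*$, let both $g$ and $h$ be the morphism $\varphi$ given by $\varphi(a)=a$ and $\varphi(c)=ca$. Put $z=a^kca^k$, so that
$$\varphi^k(zc)=a^kca^{2k}ca^k=z^2.$$
Define the remaining images as follows.

| letter | image under $h$ | image under $g$ |
|---|---|---|
| $b_0$ | $b_0b_1$ | $b_0b_1$ |
| $b_j$ for $1\le j\le k-2$ | $b_{j+1}$ | $b_{j+1}$ |
| $b_{k-1}$ | $b_kb_0$ | $b_kb_0z$ |
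| $b_k$ | $zc\,b_1\cdots b_k$ | $c\,b_1\cdots b_k$ |

For $x_1,\dots,x_k\in\{a,c\}^*$, call
$$B(x_1,\dots,x_k)=b_0x_1b_1x_2\cdots x_kb_k$$
a *block*, with *entry* $x_j$ in position $j$. Take $w=B(\varepsilon,\dots,\varepsilon)$, where $\varepsilon$ is the empty word. Direct substitution gives
$$\begin{aligned}
h(B(x_1,\dots,x_k))&=B(\varepsilon,\varphi(x_1),\dots,\varphi(x_{k-1}))\;B(\varphi(x_k)zc,\varepsilon,\dots,\varepsilon),\\
g(B(x_1,\dots,x_k))&=B(\varepsilon,\varphi(x_1),\dots,\varphi(x_{k-1}))\;B(z\varphi(x_k)c,\varepsilon,\dots,\varepsilon).
\end{aligned}$$
Thus $w_i=h^i(w)$ is a product of blocks. The two images of each block have the same length. Hence $g(w_i)=h(w_i)$ exactly when $\varphi(x)$ commutes with $z$ for every entry $x$ in position $k$ of a block of $w_i$.

Follow an entry under $h$. It is created empty, advances one position at each step, and returns from position $k$ to position $1$. For an entry $x$ in position $k$ that has made $p$ returns, the formula for $h$ gives
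$$\varphi(x)=\begin{cases}\varepsilon,&p=0,\\ \varphi^k(zc)=z^2,&p=1,\\ \varphi^k(z^3c),&p=2.\end{cases}$$
The first two words commute with $z$. The third does not: $\varphi^k(z^3c)z$ begins with $a^kca^{3k}c$, whereas $z\varphi^k(z^3c)$ begins with $a^kca^{2k}c$.

An entry in position $k$ at time $i$ that has made $p$ returns was already in position $k$ at time $i-pk\ge0$. So $p\le1$ when $i<2k$. At time $2k$, the last entry of $w$ is in position $k$ with $p=2$.

The sequences therefore agree through index $2k$ and differ at index $2k+1=2n-5$. ∎

**Corollary 5.3.** *For $n\ge5$, the least number of initial terms that determines every D0L sequence on $n$ letters lies between $2n-4$ and $2n$.*

**Proof:** The lower bound is Theorem 5.2. For the upper bound, the monoid $A^*$ embeds in $F(A)$, and its morphisms extend to $F(A)$. A nonempty word of $A^*$ lies outside the commutator subgroup, so Theorem 4.1 applies with $N=2n$. The case of the empty word is trivial. ∎

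## 6. Discussion

We have determined how long a definite inference machine must observe an iterated substitution on $n$ letters: about $2n$ steps, however long the images of the letters are. The proof accounts for the two halves of this number. At most $n$ steps are needed before the least rank of a subgroup containing the observations stops growing. At most $n$ further steps are needed before the cores span the abelianization of the invariant subgroup they generate.

The upper bounds rest on the theorems of Jaikin-Zapirain and Bestvina&Handel. The idea of studying equalizers through the intersection property in Theorem 2.2(1) occurs in Dicks&Ventura[4] and Logan[12]. The additional step here is to follow the cores along the orbit and count dimensions in $V(D)$. Working in $V(D)$ instead of $V(F)$ is what permits arbitrary cancellation. The lower bounds use neither of the two theorems.

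Three additive gaps remain. For initial words in the commutator subgroup, we do not know whether the last of the $2n+1$ terms is ever needed. For D0L systems, our bounds differ by four. For Theorem 3.1, they differ by two. Finally, Corollary 4.4 concerns the comparison of two given hypotheses, and we make no efficiency claim for the search in procedure DIM.
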